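# Can MANCaLog Agents Remember? Memory and Delay in Cascades on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule of the cascade language MANCaLog can inspect the past of an agent's neighbors, but not the past of the agent itself. Many cascades, such as epidemics with immunity, depend on the latter. We ask whether they can be expressed nevertheless. We consider minimal (non-canonical) models of network-independent programs with positive delays. Networks are undirected, have no loops or isolated nodes, and carry their initial data as non-fluent labels. For every degree bound $d$, we show that such programs define exactly the properties computed by anonymous finite-state agents with memory, with no slowdown. Unit delays suffice, and for a fixed process the program has size polynomial in $d$. The degree bound is necessary: saying that an agent has ever been active under majority tipping takes $\Omega(d)$ rules. We also determine when one set of delays can replace another. Under a degree bound only the least delay matters. Without one, exactly the least and the greatest delay matter, so non-Markovian rules form a strict hierarchy.

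## 1 Introduction and Related Work

A recovered patient is immune, a customer stays with the first product she tried, and a neuron rests after firing. In each of these cascades, what an agent does next depends on what happened to it earlier. MANCaLog, introduced by Shakarian, Simari and Schroeder [1], is a logic for cascades whose rules may look several steps into the past. However, the conditions that a rule places on its target must be non-fluent, and integrity constraints relate labels only within one time point. In the minimal model, therefore, an agent can learn its own past only from its neighbors. These neighbors cannot address it, since a rule merely counts how many of them have some property. In this paper we ask whether an agent can nevertheless keep its memory in the network, and whether longer delays help. Section 2 fixes the framework, Section 3 gives the positive answer, Section 4 shows its limits, and Section 5 discusses applications.

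*Complete proofs are given in the appendix.*

### 1.1 Summary of Results

The results concern minimal models of uniform programs on undirected networks, as defined in Section 2.

**1. Bounded degree gives full memory.** On networks of degree at most $d$, every finite-state process can be reproduced step for step by finite-state agents that never read their own state (Theorem 3.2). Consequently MANCaLog defines exactly the finite-state properties of these networks, using only unit delays (Theorem 3.3).

**2. The cost is polynomial in the degree.** For a fixed process, the program has size $d^{O(1)}$. Some three-state process requires $\Omega(d)$ rules, whatever delays are used (Theorem 4.1).

**3. Without a degree bound, every extra unit of delay adds power.** The majority rule with delay $k$ cannot be expressed with delays below $k$ (Theorem 4.2). This leads to a complete classification of delay sets, both with and without a degree bound (Theorem 4.3).

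### 1.2 Related Work

The closest work is that of Kuusisto and Reiter [2], who call a distributed automaton *forgetful* if its nodes cannot read their own state. They study directed networks, where this is a severe restriction. On directed paths forgetful automata are equivalent to finite word automata, and their emptiness problem is decidable although the general one is not. We show that the restriction disappears on undirected networks of bounded degree. To our knowledge, no such simulation was known.

The stateless protocols of Dolev et al. [3] put a separate message on each edge, so a node on a two-way edge can have its state sent back to it. Amnesiac flooding [4] also relies on telling neighbors apart. Our agents use the weaker multiset-broadcast communication of Hella et al. [5]. There it is folklore that color refinement does not need a node's previous color if its initial color stays available, but the colors then grow without bound. The difficulty is to have anonymity and finitely many states together (Table 1). In the later LAT logic [6], rule bodies may mention the target's own past, so the question does not arise.

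**Table 1: Comparison of settings**

| Setting | Neighbors addressable | States | Memory can be eliminated |
|---|---|---|---|
| Stateless protocols [3], two-way edges | Yes | Finite | Yes |
| Color refinement | No | Unbounded | Yes |
| Directed networks [2] | No | Finite | No |
| Undirected, bounded degree (this paper) | No | Finite | Yes |
| Undirected, any degree (this paper) | No | Finite | No |

We borrow three techniques. Theorem 3.3 encodes multisets by power sums, as in [7]. Theorem 4.1 uses the counting argument familiar from adjacency labeling [8]. The last step of Theorem 4.2 adapts the multi-scale entropy argument of Cohen, Schulman and Srivastava [9].

## 2 Framework

### 2.1 Syntax and Semantics

Fix a finite set $\Sigma$ of non-fluent labels, called *colors*, that includes *seed* and *plain*.

**Definition 2.1 (Network).** A *network* is a finite directed graph $G=(V,E)$ with a coloring $\lambda:V\cup E\to\Sigma$. We require that $E$ is symmetric and that there are no loops or isolated nodes. The class of all networks is $\mathcal U$, and the class of those with maximum degree at most $d$ is $\mathcal U_d$.

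We write $N(v)$ for the set of neighbors of $v$. The two directions of an edge may have different colors. Non-fluent facts give each node and edge the bound $[1,1]$ for its own color and $[0,0]$ for the others.

We recall the language of [1]. At each time, each label $L$ has an interval bound at each node and edge. An *atom* $\langle L,\mathit{bnd}\rangle$ with $\mathit{bnd}\neq\emptyset$ holds if that bound is contained in $\mathit{bnd}$. An atom with $\mathit{bnd}=\emptyset$ never holds. An *integrity constraint* $a\hookleftarrow b$ imposes the fluent atom $a$ wherever and whenever the conjunction of atoms $b$ holds. A *rule*
$$L\stackrel{\Delta t}{\leftarrow} f,\ (g_{edge},g_{node},h)_{\mathit{ifl}}$$
applies at times $t\ge\Delta t$ to each node $v$ that satisfies the non-fluent formula $f$. Let $y$ count the neighbors $w$ such that $w$ and $(w,v)$ satisfy the non-fluent formulas $g_{node}$ and $g_{edge}$. Let $x$ count those among them that satisfied the conjunction $h$ at time $t-\Delta t$. The rule confines the bound of $L$ to the interval $\mathit{ifl}(x,y)$. Influence functions satisfy
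$$\mathit{ifl}(x',y)\subseteq \mathit{ifl}(x,y)\quad\text{for } x'>x. \tag{1}$$
As in [1], they may take time polynomial in $x$ and $y$ to evaluate. The *minimal model* assigns the widest bounds that obey all facts, rules and constraints. A program is *consistent* if none of these bounds is empty.

**Definition 2.2 (Uniform Program).** A *uniform program* is a finite set of rules with $\Delta t\ge1$, integrity constraints, and clock facts. A *clock fact* asserts a fluent atom at every node, either during a fixed interval or from a fixed time on. If all delays lie in the set $D$, we speak of a *$D$-program*.

All programs below are uniform, so one program can be run on any network. Since delays are positive, the minimal model can be built one time point after another, and we let time range over all of $\mathbb N$.

**Example 2.1.** Our running example is *majority tipping* [1, 10]. The seeds are active at step $0$, and a node is active at the next step iff at least half of its neighbors are active now. Let $\mathit{tip}(x,y)$ be $[1,1]$ if $x\ge y/2$ and $[0,1]$ otherwise. The program $\Pi_k$ has clock facts that set $\mathit{start}$ to $[1,1]$ at time $0$ and to $[0,0]$ afterwards, together with
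$$\langle \mathit{act},[1,1]\rangle\hookleftarrow\langle \mathit{seed},[1,1]\rangle\wedge\langle \mathit{start},[1,1]\rangle,
\qquad
\mathit{act}\stackrel{k}{\leftarrow}\mathsf{Tr},(\mathsf{Tr},\mathsf{Tr},\langle \mathit{act},[1,1]\rangle)_{\mathit{tip}}.$$
Here $\mathsf{Tr}$ is a tautology. The program performs one tipping step every $k$ time units. ∎

### 2.2 Definability and Processes

A *property* assigns a truth value to each triple $(G,v,t)$.

**Definition 2.3 (Definability, Simulation).** A program *defines* a property on a class $\mathcal C$ if it is consistent on all networks in $\mathcal C$ and some fixed atom holds exactly at the nodes and times where the property is true. A program $\Pi'$ *simulates* $\Pi$ on $\mathcal C$ if each atom $a$ occurring in $\Pi$ has a counterpart $a'$ as follows: on every network in $\mathcal C$ where $\Pi$ is consistent, $\Pi'$ is consistent, and $a$ and $a'$ hold at the same nodes and times.

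Next we describe agents that do have memory. Double braces denote multisets.

**Definition 2.4 (Process).** A *process* has a finite state set $Q$ and functions $\iota,\delta$. It runs by $q_0(v)=\iota(\lambda(v))$ and
$$q_{t+1}(v)=\delta\Big(\lambda(v),\ q_t(v),\ \{\!\{(\lambda(w,v),q_t(w)):w\in N(v)\}\!\}\Big).$$
It is *forgetful* if $\delta$ ignores its second argument. It *computes* the properties of the form "$q_t(v)\in Q'$" with $Q'\subseteq Q$.

**Example 2.2.** Let $\mathrm{Tip}_k$ be true at $(v,t)$ iff $k$ divides $t$ and $v$ is active at tipping step $t/k$. It is defined by $\Pi_k$. Let $\mathrm{Ever}$ be true at $(v,t)$ iff $v$ is active at some tipping step $s\le t$. It is computed by a process with the three states *active*, *formerly active* and *never active*. ∎

### 2.3 A Normal Form

It is convenient to replace intervals by Boolean tests.

**Definition 2.5 ($D$-System).** A *test* consists of a delay $\Delta$, sets $\Sigma_e,\Sigma_n\subseteq\Sigma$, a set $S'$ of states, and a threshold $\theta(y)\in\{0,\dots,y+1\}$ computable in time polynomial in $y$. At $(v,t)$, let $y$ count the neighbors $w$ with $\lambda(w,v)\in\Sigma_e$ and $\lambda(w)\in\Sigma_n$. The test *passes* if $t\ge\Delta$ and at least $\theta(y)$ of these neighbors have $s_{t-\Delta}(w)\in S'$.

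A *$D$-system* has a finite state set $S$, a constant $t_0$, finitely many tests with delays in $D$, and a function $F$. It runs by
$$s_t(v)=F\big(\lambda(v),\ \min(t,t_0),\ \text{outcomes of the tests at }(v,t)\big).$$

**Lemma 2.1.**

(a) *For every $D$-program and finite set of atoms, there is a $D$-system whose state $s_t(v)$ determines which of these atoms hold at $(v,t)$, on every network where the program is consistent.*

(b) *For every $D$-system, there is a $D$-program that defines on $\mathcal U$ all the properties "$s_t(v)\in S'$" with $S'\subseteq S$.*

(c) *Suppose that the states are bit strings, each test inspects one bit, and $F$ is given by a Boolean circuit. Then the bits of the state are defined by a $D$-program of size linear in the sum of $t_0$, the number of tests and the circuit size.*

## 3 Storing Memory in the Network

Suppose that each node $u$ publishes a table of its neighbors' states. A neighbor $v$ must find its own row without knowing its own state. All it has is what it currently sees, so we index the rows by that. For this to work, two neighbors of $u$ whose states differ must also see different things, possibly long after the event that made them differ.

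We achieve this by having their neighbors keep a permanent snapshot of that event. Only boundedly many snapshots are needed, because the partition of $N(u)$ by history can split at most $d-1$ times in the entire run. When $u$ notices a split it issues a *key*, and all nodes within distance two file a snapshot under that key. Keys are chosen so that snapshots from different times cannot be confused. Splits caused by this bookkeeping are treated like all others.

**Definition 3.1 (Recorder).** Fix a process $A$ and $d\ge2$. At time $t$, a node $v$ holds its $A$-state $q_t(v)$, a counter $n_t(v)$, sets $K^0_t(v),\dots,K^4_t(v)$ of natural numbers called keys, and a *record* $R_t(v)$, which is a function with domain $K^2_t(v)$. Its *message*, *signature* and *state* are
$$
\begin{aligned}
m_t(v)&=\big(\lambda(v),\ t\bmod 5,\ q_t(v),\ n_t(v),\ K^0_t(v),\dots,K^4_t(v)\big),\\
\mathit{sig}_t(v)&=\big(m_{t-2}(v),m_{t-1}(v),m_t(v),R_t(v)\big),\\
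c_t(v)&=\big(m_{t-6}(v),\dots,m_t(v),R_t(v)\big).
\end{aligned}
$$
Messages at negative times are blank. Initially $n_0(v)=1$, and the key sets and the record are empty. At time $t\ge1$, node $v$ does the following.

1. Compute $q_t(v)$ as $A$ does.
2. Set $n_t(v)=\max\big(n_{t-1}(v),\ |\{\mathit{sig}_{t-1}(w):w\in N(v)\}|\big)$.
3. If $n_t(v)>n_{t-1}(v)$, *issue* the least key $\kappa\equiv t\pmod 5$ outside $K^4_{t-1}(v)$, and set $K^0_t(v)=K^0_{t-1}(v)\cup\{\kappa\}$. Otherwise leave $K^0$ unchanged.
4. For $i=1,\dots,4$, set $K^i_t(v)=\bigcup_{w\in N(v)\cup\{v\}}K^{i-1}_{t-1}(w)$.
5. Keep all old entries of the record. For each $\kappa\in K^2_t(v)\setminus K^2_{t-1}(v)$, add the entry $\kappa\mapsto(m_{t-6}(v),\dots,m_{t-3}(v))$.

**Definition 3.2 (Address).** The *address* of $v$ at time $t$ is
$$\mathit{adr}_t(v)=\big(\lambda(v),\ \{\!\{(\lambda(w,v),c_t(w)):w\in N(v)\}\!\}\big).$$

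The recorder still uses memory. Its purpose is the following property.

**Lemma 3.1.** *On $\mathcal U_d$ the recorder is a finite-state process, with $O(d^8)$ bits per state for fixed $A$. If $v$ and $v'$ have a common neighbor and $\mathit{adr}_t(v)=\mathit{adr}_t(v')$, then $c_{t+1}(v)=c_{t+1}(v')$.*

A table indexed by addresses is therefore unambiguous, which gives our main result.

**Theorem 3.2.** *For every process $A$ and every $d\ge2$, there are a forgetful process $B$ and a map $\pi$ such that the states $b_t(v)$ of $B$ satisfy $\pi(b_t(v))=q_t(v)$ for all networks in $\mathcal U_d$, all nodes $v$ and all times $t$. For fixed $A$, the states of $B$ have $O(d^{10})$ bits.*

Translating $B$ into rules yields an exact description of the expressive power of the language.

**Theorem 3.3.** *For $d\ge2$, the following are equivalent for a property on $\mathcal U_d$:*

1. *It is computed by a process.*
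2. *It is defined by a uniform program.*
3. *It is defined by a uniform program in which every delay is $1$.*

*For a fixed process, the program in (3) can be chosen of size polynomial in $d$.*

The conventions of Section 2 are needed here. At an isolated node, the state of any system is eventually constant, so even "$t$ is even" is undefinable. The same holds, by induction, at every node of a one-way path. Initial data must be non-fluent because two nodes with the same color, neighbors and edge colors agree from time $1$ on, whatever fluent facts they were given at time $0$.

## 4 Limits of Memory and Delay

We now show that the degree bound is needed as well, already for the running example.

**Theorem 4.1.** *For $d\ge3$, every uniform program that defines $\mathrm{Ever}$ on $\mathcal U_d$ has at least $\frac13\lfloor(d-1)/2\rfloor$ rules. Hence no uniform program defines $\mathrm{Ever}$ on $\mathcal U$.*

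Together with Theorem 3.3, this shows that the smallest program for $\mathrm{Ever}$ on $\mathcal U_d$ has size $d^{\Theta(1)}$. One might still expect short-term memory to be available at any degree, so that a rule could at least be slowed down. This also fails.

**Theorem 4.2.** *For $k\ge2$, no uniform program whose delays are all less than $k$ defines $\mathrm{Tip}_k$ on $\mathcal U$.*

*Proof (sketch).* We build an undirected network in which many bit streams travel along parallel lanes. The multiplicities are tuned to the thresholds of the program, so that the feedback from downstream is the same in every lane. Information specific to a lane must then move faster than the stream does. The start of the lane is thus forced to repeat its past at every time scale, which finitely many states cannot do. ∎

We can now compare any two sets of delays.

**Theorem 4.3.** *Let $D$ and $D'$ be finite nonempty sets of positive integers, and let $d\ge 2$.*

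(a) *Every $D$-program is simulated on $\mathcal U_d$ by some $D'$-program if and only if $\min D'\le\min D$.*

(b) *Every $D$-program is simulated on $\mathcal U$ by some $D'$-program if and only if $\min D'\le\min D$ and $\max D\le\max D'$.*

## 5 Applications

**Cascades with memory.** Deterministic threshold epidemics with immunity, fixed refractory periods and first-come competition between products are all processes. By Theorem 3.3, each has a MANCaLog program on $\mathcal U_d$ that leaves the network and the time scale unchanged.

**Canonical models.** Reference [1] also defines canonical models, in which a label that nothing targets keeps its previous bound. Add the constraint $\langle \mathit{ever},[1,1]\rangle\hookleftarrow\langle \mathit{act},[1,1]\rangle$ to $\Pi_1$. In the minimal canonical model, the new atom is set when a node first becomes active and then persists. It therefore expresses $\mathrm{Ever}$ on all of $\mathcal U$. By Theorem 4.1, canonical models cannot in general be replaced by minimal models of another uniform program.

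**Distributed automata.** The automata of [2] receive sets of states rather than multisets. If $A$ is of this kind, the proofs of Lemma 3.1 and Theorem 3.2 hold with sets throughout. The common initial state required in [2] costs one extra round, in which nodes announce their colors. Hence forgetful and unrestricted distributed automata accept the same sets of pointed networks in $\mathcal U_d$.

## 6 Conclusion

We asked whether MANCaLog agents, which cannot read their own past, can remember it. On undirected networks of bounded degree they can, and non-Markovian rules then add no expressive power. With unbounded degree they cannot in general, and each longer delay adds power. Our polynomial upper bound is far from the linear lower bound, and we leave the right exponent open. We also do not know whether Theorem 3.2 extends to directed networks of bounded degree in which every edge lies on a short directed cycle.

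## 7 Appendix

### 7.1 Proof of Lemma 2.1

**(a)** Add the atoms of the program to the given set, and let the state be the subset of atoms that hold. Non-fluent atoms are determined by the color.

For a fluent atom $\langle L,\mathit{bnd}\rangle$ with $\mathit{bnd}\ne\emptyset$, let $\mathit{Lo}$ and $\mathit{Hi}$ be the sets of reals lying below and above all of $\mathit{bnd}$. The bound of $L$ is a nonempty intersection of finitely many intervals: $[0,1]$ and those imposed by facts, rules and constraints. The atom holds iff this intersection misses both $\mathit{Lo}$ and $\mathit{Hi}$.

The intersection misses $\mathit{Lo}$ iff one of the intervals does. To see this, suppose that each interval contains a point $z_i\in\mathit{Lo}$, and let $p$ be a common point. Either $p\in\mathit{Lo}$, or $\max_i z_i$ lies between each $z_i$ and $p$ and so belongs to every interval. The same argument applies to $\mathit{Hi}$.

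By (1), the condition that $\mathit{ifl}(x,y)$ misses $\mathit{Lo}$ has the form $x\ge\theta(y)$, where $\theta(y)$ can be found with $y+1$ evaluations of $\mathit{ifl}$. The same is true for $\mathit{Hi}$. We include these two tests for each rule and each atom over its head, with $S'$ the set of states satisfying $h$. The color determines whether $f$ holds. For large $t_0$, the value $\min(t,t_0)$ determines which clock facts apply. So $F$ can determine which atoms hold under the facts and rules, and then fire constraints until nothing changes. Each constraint contributes a fixed interval, so the same criterion applies after each firing.

**(c)** Write the circuit with NAND gates, and represent $0$ and $1$ by $[0,0]$ and $[1,1]$. Each gate gets a fluent label and three constraints: it is $0$ if both inputs are $1$, and it is $1$ if the first input is $0$ or if the second is. The color labels supply $\lambda(v)$, and clock facts supply the bits "$t\ge j$" for $j\le t_0$.

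Each test gets a label, a clock fact that sets it to $0$ on $[0,\Delta-1]$, and two rules with delay $\Delta$ whose eligible neighbors are those of the test. The first rule counts the neighbors whose inspected bit has the required value, and imposes $[1,1]$ if $x\ge\theta(y)$. The second counts those with the opposite value, and imposes $[0,0]$ if $x>y-\theta(y)$. Otherwise both impose $[0,1]$, so (1) holds.

By induction on $t$, every label at every node receives exactly its intended Boolean value. Indeed, for $t\geq\Delta$ the two counts sum to $y$, so exactly one of the two rules sets the label of the test. On edges, the constraints only evaluate part of an acyclic circuit, which causes no conflict.

**(b)** Encode a state $s$ by the bits "$s\in S'$" for all $S'\subseteq S$, and apply (c). ∎

### 7.2 Proof of Lemma 3.1

By induction from step 4,
$$K^i_t(v)\text{ is the set of keys issued within distance } i \text{ of } v \text{ at times}\le t-i. \tag{2}$$
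The counter never decreases and stays in $[1,d]$, so each node issues at most $d-1$ keys. Hence
$$|K^i_t(v)|\le(d-1)(1+d+\dots+d^i)<d^{i+1}.$$
All keys are therefore less than $5d^5$, a message has $O(d^5)$ bits, and a record has fewer than $d^3$ entries. This gives $O(d^8)$ bits per state. Steps 1–5 use only the previous states of $v$ and its neighbors and the edge colors, so the recorder is a process. On inputs that never occur, we define it arbitrarily.

**CLAIM 1.** *If $u$ issues $\kappa$ at time $s+1$, then every $w$ within distance $2$ of $u$ has $R_t(w)(\kappa)=(m_{s-3}(w),\dots,m_s(w))$ for all $t\ge s+3$.*

Suppose that two nodes within distance $4$, possibly equal, issue the same key at times $t'<t''$. Then $t'\equiv t''\pmod5$, so $t'\le t''-5$. By (2), the key lies in $K^4_{t''-1}$ of the later issuer, contrary to step 3. Thus every issue of $\kappa$ within distance $2$ of $w$ takes place at time $s+1$. By (2), $\kappa$ enters $K^2(w)$ exactly at time $s+3$, and step 5 gives the claim.

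Call $(m_0(v),\dots,m_t(v))$ the *history* of $v$ at time $t$. By step 5 it determines $R_t(v)$, and hence $\mathit{sig}_t(v)$ and $c_t(v)$. Say that $v$ and $v'$ *split at $s$* if $s$ is the first time with $m_s(v)\ne m_s(v')$.

**CLAIM 2.** *If two neighbors of $u$ split at $s$, then $u$ issues a key at time $s+1$.*

Let $\nu_t$ be the number of distinct histories in $N(u)$ at time $t$, and let $\nu_{-1}=1$. This sequence is nondecreasing, and a split at $s$ implies $\nu_s>\nu_{s-1}$. It suffices to show that $n_{t+1}(u)=\nu_t$ for all $t\ge-1$.

We use induction on $t$, the case $t=-1$ being the initialization. Let $v,v'\in N(u)$ split at some $s\le t$. We show that $\mathit{sig}_t(v)\ne\mathit{sig}_t(v')$.

- If $s\ge t-2$, the signatures contain the differing messages.
- If $s\le t-3$, the induction hypothesis gives $n_{s+1}(u)=\nu_s>\nu_{s-1}=n_s(u)$. So $u$ issued a key $\kappa$ at time $s+1$. By Claim 1, $R_t(v)(\kappa)$ and $R_t(v')(\kappa)$ end in $m_s(v)$ and $m_s(v')$, which differ.

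Equal histories give equal signatures, so $N(u)$ has exactly $\nu_t$ signatures at time $t$. Step 2 gives $n_{t+1}(u)=\max(\nu_{t-1},\nu_t)=\nu_t$.

**CLAIM 3.** *Suppose that $u$ issues a key at time $s+1$, where $s\ge1$, and let $t\ge s-1$. There is a single function $\varphi$ with $\varphi(c_t(w))=\mathit{sig}_{s-1}(w)$ for all $w$ within distance $2$ of $u$.*

If $t\le s+2$, the messages $m_{s-3}(w),m_{s-2}(w),m_{s-1}(w)$ occur in $c_t(w)$, at positions that depend only on $t-s$. If $t\ge s+3$, Claim 1 shows that they occur in $R_t(w)(\kappa)$, where $\kappa$ is the key issued by $u$. In both cases $R_{s-1}(w)$ is the restriction of $R_t(w)$ to $K^2_{s-1}(w)$, and this set is part of $m_{s-1}(w)$.

**Proof of the lemma.** Let $v,v'\in N(u)$ have the same address at time $t$, and suppose that $c_{t+1}(v)\neq c_{t+1}(v')$. Then they split at some $s\le t+1$. Their colors agree, so $s\ge1$.

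By Claims 2 and 3, one function $\varphi$ recovers $\mathit{sig}_{s-1}(w)$ from $c_t(w)$ for all $w\in N(v)\cup N(v')$. Applying it inside the two equal addresses gives
$$\{\!\{(\lambda(w,v),\mathit{sig}_{s-1}(w)):w\in N(v)\}\!\}=\{\!\{(\lambda(w,v'),\mathit{sig}_{s-1}(w)):w\in N(v')\}\!\}.$$
By steps 1–4, this multiset and $m_{s-1}(v)=m_{s-1}(v')$ determine the message at time $s$. Hence $m_s(v)=m_s(v')$, a contradiction. ∎

### 7.3 Proof of Theorem 3.2

Using the run of the recorder, define
$$b_t(v)=\big(c_{t-2}(v),\ c_{t-1}(v),\ c_t(v),\ \mathit{adr}_{t-1}(v),\ T_t(v)\big).$$
Components with a negative index are blank, $T_0(v)=T_1(v)=\emptyset$, and for $t\ge2$,
$$T_t(v)=\{(\mathit{adr}_{t-2}(w),\ c_{t-1}(w)):w\in N(v)\}.$$
This takes $O(d^{10})$ bits. The map $\pi$ extracts $q_t(v)$, and $b_0(v)$ depends only on $\lambda(v)$. It remains to compute $b_{t+1}(v)$ from $\lambda(v)$ and the multiset of pairs $(\lambda(w,v),b_t(w))$.

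These data give $\mathit{adr}_j(v)$ for $\max(0,t-2)\le j\le t$. Since $v$ has a neighbor, the blanks reveal $\min(t,2)$. Note also that $c_j(v)$ and $\mathit{adr}_j(v)$ determine $c_{j+1}(v)$.

If $t\le1$, compute $c_0(v)$ from $\lambda(v)$ and advance to $c_{t+1}(v)$.

If $t\ge2$, take the table $T_t(u)$ of any neighbor $u$ and look up $\mathit{adr}_{t-2}(v)$. An entry exists because $v\in N(u)$. By Lemma 3.1, every entry with this address has the value $c_{t-1}(v)$. Advance twice to obtain $c_t(v)$ and $c_{t+1}(v)$.

Finally, for $t\ge1$, the table $T_{t+1}(v)$ consists of the pairs $(\mathit{adr}_{t-1}(w),c_t(w))$, which can be read from the states $b_t(w)$. ∎

### 7.4 Proof of Theorem 3.3

Clearly (3) implies (2). For (2) ⇒ (1), take the $D$-system of Lemma 2.1(a), where $D$ is the set of delays used. A process can run it by storing its last $\max D$ states and a clock capped at $t_0+\max D$.

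For (1) ⇒ (3), take $B$ from Theorem 3.2 and read each of its states as an integer $\beta$. We build a $\{1\}$-system with $t_0=1$. Its state consists of the binary expansions of $1,\beta,\beta^2,\dots,\beta^d$ and one bit for the property. For each edge color, bit position and $j\le d$, it tests whether at least $j$ neighbors along edges of that color have that bit set.

For each edge color, the outcomes give the number of such neighbors and the first $d$ power sums of their integers. Newton's identities yield the monic polynomial whose roots, with multiplicity, are these integers. Polynomials over $\mathbb Q$ can be factored in polynomial time [11], so the multiset is recovered in time polynomial in $d$.

The update in Section 7.3 also takes polynomial time, given the table of the transition function of $A$ on multisets of size at most $d$. For fixed $A$, that table has size $O((d+1)^{|\Sigma||Q|})$. Hence $F$ has a circuit of size polynomial in $d$, and Lemma 2.1(c) applies. ∎

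### 7.5 Proof of Theorem 4.1

Let $n=\lfloor(d-1)/2\rfloor$ and $[n]=\{1,\dots,n\}$. For each $X\subseteq[n]^2$ we build a network. It has $3n$ *hubs* $u_i,w_i,z_i$ with $i\in[n]$, and $n^2$ *observers* $o_{ij}$. Observer $o_{ij}$ is adjacent to $u_i$, $w_j$ and $z_i$. Each hub has a *schedule*: $\{i\}$ for $u_i$, the set $\{i:(i,j)\in X\}$ for $w_j$, and $\emptyset$ for $z_i$.

Join each hub to the roots of $n+1$ private complete binary trees of height $n$. In these trees, the nodes of depth $\ell$ are seeds iff $\ell+1$ is in the schedule of the hub. All other nodes and all edges are plain. The maximum degree is $2n+1\le d$.

An inner tree node has three neighbors, two of which are its children. By induction on $t$, the nodes of depth $\ell$ have at step $t$ the initial state of depth $\ell+t$, as long as $\ell+t\le n$. The roots form a strict majority of the neighbors of their hub. So a hub is active at step $t\in\{0,\dots,n\}$ iff $t$ is in its schedule. An observer needs two active neighbors. Therefore $\mathrm{Ever}$ holds at $(o_{ij},n+1)$ iff $(i,j)\in X$.

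Suppose that a program with $r$ rules defines $\mathrm{Ever}$. For each hub and each rule with $\Delta t\le n+1$, note whether the hub satisfies the conjunction $h$ of that rule at time $n+1-\Delta t$. The colors of hubs, observers and edges do not depend on $X$. So these at most $3nr$ bits determine all bounds at all observers at time $n+1$, and hence determine $X$. It follows that $3nr\ge n^2$.

The same count applies to a forgetful process with $r$-bit states, using the states of the hubs at time $n$. ∎

### 7.6 Proof of Theorem 4.2

Suppose that such a program exists. By Lemma 2.1(a), there is a system with state set $S$, with $J$ tests and with delays in $[1,k-1]$, whose state determines $\mathrm{Tip}_k$.

**Parameters.** Choose an integer $e>2k^2\log_2|S|$, and put
$$M=k2^e,\quad \Omega=\{0,1\}^M,\quad n=|\Omega|,\quad W=2n,\quad p=W^{2J+2},\quad y=(W+1)p.$$
For each test, consider the distance from $\theta(y)$ to the nearest multiple of $p$. The $J+1$ intervals $[W^{2i},W^{2i+1}]$ with $0\le i\le J$ are disjoint. So we can choose $r=W^{2i}$ such that none of these $J$ distances lies in $[r,Wr]$. Note that $Wr\le p/2$.

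For $\omega,\omega'\in\Omega$, let $\mu(\omega,\omega')$ be $n+1$ if $\omega=\omega'$ and $1$ otherwise. Then $\sum_{\omega'}\mu(\omega,\omega')=W$.

**The network.** There are layers $i=0,\dots,2M$. For each $\omega\in\Omega$, layer $i$ has a class $(i,\omega)$ of $(n+1)p^{2M-i}r^i$ nodes.

For $i\ge1$, join $(i-1,\omega')$ to $(i,\omega)$ by disjoint complete bipartite graphs, each with $\mu(\omega,\omega')p$ nodes in the first class and $\mu(\omega,\omega')r$ nodes in the second. The class sizes allow these graphs to cover both classes exactly. For each layer, add $p-Wr$ *padding* nodes, each adjacent to all nodes in the classes of that layer.

The class $(i,\omega)$ consists of seeds iff $i<M$ and $\omega_{M-i}=1$. Everything else is plain.

For $0<i<2M$, a node of $(i,\omega)$ has $\mu(\omega,\omega')p$ neighbors in $(i-1,\omega')$ and $\mu(\omega,\omega')r$ neighbors in $(i+1,\omega')$. With the padding, its degree is $y$. In every layer, nodes of one class have the same color and equally many neighbors in each class, and so do the padding nodes of that layer. By induction on time, the state of the system is constant on each of these sets. We write $s_t(i,\omega)$ for its value on $(i,\omega)$.

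**CLAIM 1.** *For $1\le\tau\le M$ and $0\le j<M$, the class $(M+j,\omega)$ is active at tipping step $\tau+j$ iff $\omega_\tau=1$.*

For $0<i<2M$, a node of $(i,\omega)$ has $(n+1)p>y/2$ neighbors in $(i-1,\omega)$, so it copies that class at each step. After $\tau+j$ steps, $(M+j,\omega)$ therefore has the initial state of $(M-\tau,\omega)$.

**CLAIM 2.** *For $M<i<2M$ and each $t$, there is a function $F_{i,t}$, independent of $\omega$, such that*
$$s_t(i,\omega)=F_{i,t}\big(s_{t-k+1}(i-1,\omega),\dots,s_{t-1}(i-1,\omega)\big),$$
*where states at negative times are blank.*

The nodes of $(i,\omega)$, their neighbors and their edges are all plain. A test with $\Delta>t$, or with no eligible neighbors, has an outcome independent of $\omega$. In any other test all $y$ neighbors are eligible, and the number that qualify is
$$x=p\alpha+r\beta+(p-Wr)\gamma .$$
Here $\gamma\in\{0,1\}$ indicates whether the padding nodes qualify, and
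$$\alpha=\sum_{\omega':\,s_{t-\Delta}(i-1,\omega')\in S'}\mu(\omega,\omega'),\qquad
\beta=\sum_{\omega':\,s_{t-\Delta}(i+1,\omega')\in S'}\mu(\omega,\omega').$$
The number $\gamma$ does not depend on $\omega$, and $\alpha$ depends on $\omega$ only through $s_{t-\Delta}(i-1,\omega)$.

If no class or every class of layer $i+1$ qualifies, then $\beta$ does not depend on $\omega$ either. Otherwise $1\le\beta\le W-1$ for every $\omega$. In that case $x$ lies in the interval $p\alpha+[r,Wr]$ if $\gamma=0$, and in the interval $p(\alpha+1)-[r,Wr]$ if $\gamma=1$. Since $Wr\le p/2$, every point of either interval has its distance to the nearest multiple of $p$ in $[r,Wr]$. By the choice of $r$, the interval does not contain $\theta(y)$. So $\alpha$ and $\gamma$ determine the outcome.

In all cases, the outcome depends on $\omega$ only through $s_{t-\Delta}(i-1,\omega)$. This proves the claim.

**CLAIM 3.** *For $1\le\tau\le M$ and $0\le j<M$, the bit $\omega_\tau$ is a function of the states $s_t(M,\omega)$ with $k\tau+j\le t\le k\tau+(k-1)j$.*

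By Claim 1, the state $s_{k(\tau+j)}(M+j,\omega)$ determines $\omega_\tau$. Now apply Claim 2 $j$ times. Each application goes back one layer and between $1$ and $k-1$ time units.

**Proof of the theorem.** We account for entropy over dyadic scales, following [9]. Let $\omega$ be uniformly random in $\Omega$. For $1\le\tau\le M$, put
$$Y_\tau=\big(s_{k\tau}(M,\omega),\dots,s_{k\tau+k-1}(M,\omega)\big),$$
and write $Y_I=(Y_\tau)_{\tau\in I}$. By Claim 3 with $j=0$, the variable $Y_\tau$ determines $\omega_\tau$.

Let $\ell=k2^i$ with $0\le i<e$. Consider adjacent integer intervals $I=(z-\ell,z]$ and $I'=(z,z+\ell]$ within $(0,M]$. For $1\le g\le\ell/k$, apply Claim 3 with $\tau=z+1-g$ and $j=kg\le\ell<M$. The resulting time window starts at $k(z+1)$ and ends at
$$k(z+1)+(k-2)kg<k(z+\ell+1).$$
It is therefore covered by $Y_{I'}$. Since $\tau\in I$, the variables $Y_I$ and $Y_{I'}$ both determine the same $\ell/k$ independent uniform bits. Their mutual information is then at least $\ell/k$, so
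$$H(Y_{I\cup I'})\le H(Y_I)+H(Y_{I'})-\ell/k .$$

Partition $(0,M]$ into consecutive intervals $I$ of length $k2^i$, and let $h_i$ be the sum of their entropies $H(Y_I)$. Then $h_0\le Mk\log_2|S|$. Summing the last inequality over the $M/(2\ell)$ consecutive pairs gives $h_{i+1}\le h_i-M/(2k)$. Hence
$$h_e\le Mk\log_2|S|-\frac{eM}{2k}<0,$$
which is impossible. ∎

### 7.7 Proof of Theorem 4.3

**Necessity.** Suppose that $k=\min D<\min D'$. Consider a plain node in a two-node network with plain edges. At time $k$, the property $\mathrm{Tip}_k$ holds there iff the other node is a seed. No rule of a $D'$-program applies by that time, so no such program simulates $\Pi_k$, even on $\mathcal U_d$.

If instead $k=\max D>\max D'$, then Theorem 4.2 shows that no $D'$-program simulates $\Pi_k$ on $\mathcal U$.

For sufficiency, Lemma 2.1 reduces the task to reproducing the run of a given $D$-system by a $D'$-system. Let $\ell=\min D'$ and $u=\max D'$.

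**Sufficiency in (a).** Group time into blocks $[\tau\ell,\tau\ell+\ell-1]$. All delays in $D$ are at least $\ell$, so the tests in one block inspect only earlier blocks, and block $0$ depends only on the color of the node. There is therefore a process whose step $\tau$ computes block $\tau$. It stores the last $\ell+\max D$ states of the system and a capped clock.

Theorem 3.2 turns this process into a forgetful one, with states $b_\tau(v)$. Consider the $\{\ell\}$-system whose state at time $t$ is $(b_{\lfloor t/\ell\rfloor}(v),\ t\bmod\ell)$. For $t<\ell$, this state is given by the color and the clock. For $t\ge\ell$, it is given by the color and the multiset of edge colors and neighbor states at time $t-\ell$. On $\mathcal U_d$, finitely many tests determine that multiset.

**Sufficiency in (b).** Now $D\subseteq[\ell,u]$. Let the new state at time $t$ have components $s_{t-j}(v)$ for $0\le j\le u-\ell$, blank at negative times, and raise the cap of the clock to $t_0+2u$.

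To compute component $j$, we need the outcome of each old test, with delay $\Delta$, at time $t-j$. If $t<j+\Delta$, the clock tells us that the test fails or that the component is blank. Otherwise note that $\ell\le j+\Delta\le2u-\ell$. We can therefore write
$$j+\Delta=\Delta'+j'\qquad\text{with }\Delta'\in\{\ell,u\}\text{ and }0\le j'\le u-\ell.$$
The required outcome is that of the same test, applied with delay $\Delta'$ to component $j'$ of the neighbors. This gives an $\{\ell,u\}$-system, which is a $D'$-system. ∎
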